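# The Exact Size Exponent of Implicit Formulations with Linear Rules – with Applications to Workforce Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit scheduling models count how many workers start, rest and finish in each period instead of listing the shifts. We determine how small such a model can be when the feasible shifts are the integer points of $nQ$. Here $Q$ is a fixed rational polytope of dimension $d\ge1$, and the time resolution $n$ is such that $nQ$ has integer vertices.

We define a rational number $w(Q)$ from the chains of faces of $Q$. Every exact linear formulation of the feasible counts has $\Omega(n^{w(Q)})$ inequalities, and there is one of size $O(n^{w(Q)}\log^d n)$. Formulations with polynomially many inequalities need $n^{w(Q)-o(1)}$ variables.

If $Q$ is full-dimensional and each time is counted separately, the exponent is 1 when every facet involves at most two times, and at least 2 otherwise. It need not be an integer. For a simple two-day tour whose break falls in the first half of the shift, it is $7/3$.

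## 1 Introduction

In this paper we study how far the variables of a scheduling model can be reduced by reformulation. A schedule is a vector $t=(t_1,\dots,t_k)$ of $k$ *indices*, such as the start, break and finish times of a shift. An index may consist of several coordinates. Given a finite set $S$ of feasible schedules, the explicit model is:

$$\textbf{(LP)}\qquad \text{Min}\quad c^1x+c^2u$$

Subject to:

$$[x,u]\in P \tag{1}$$

$$\sum_{t\in S:\ t_i=p}\lambda_t=x_{i,p}\qquad \text{for all } i \text{ and } p \tag{2}$$

$$\lambda\ge 0. \tag{3}$$

Variable $\lambda_t$ counts the workers who follow schedule $t$, and $x_{i,p}$ counts those whose $i$th index equals $p$. Constraint (1) holds the rest of the application.

For $k=2$, equations (2) are transportation constraints. Çezik and Günlük [5] project out $\lambda$ in this case. Their results justify the implicit models of Bechtold and Jacobs [4] and Thompson [18]. In Thompson's model every rule bounds the difference of two times, and the number of variables and constraints is linear in the number of periods.

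We ask what can be achieved for an arbitrary fixed system of linear rules, when the reformulation may use any auxiliary variables and any real coefficients. Theorem 2 gives the exponent of the best reformulation for every such system.

The rest of this section states the theorem and discusses earlier work. Section 2 constructs the reformulation and Section 3 proves the lower bound. Section 4 computes the exponent for shift and tour scheduling rules.

### 1.1 Preliminaries

Let $H(S)$ be the cone of vectors $x$ for which (2) and (3) have a solution. A *formulation* of $H(S)$ is a system of linear equations and inequalities, in $x$ and further variables, whose projection onto $x$ is exactly $H(S)$.

A function $g(t)=\sum_i f_i(t_i)$ is called *additive*. It is *valid* for $S$ if it is nonnegative on $S$. In that case $\sum_{i,p} f_i(p)x_{i,p}\ge0$ holds on $H(S)$. Imposing this inequality as an equation turns a formulation of $H(S)$ into one of $H(\{t\in S:g(t)=0\})$.

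**Lemma 1** (after Yannakakis [19]) *Suppose $H(S)$ has a formulation with $r$ inequalities and $\nu$ variables. Then there are $r$ nonnegative functions on $S$, spanning a space of dimension at most $\nu+1$, such that every valid additive function is a nonnegative combination of them.*

**Proof.** For each $t\in S$, fix a solution of the formulation whose $x$-part represents one worker with schedule $t$. The slacks of the $r$ inequalities at these solutions are the required functions. They are affine in $\nu$ variables, which gives the dimension bound. For a valid $g$, the minimum of $\sum f_i(p)x_{i,p}$ over the formulation is 0. By LP duality this expression equals a nonnegative combination of the slacks. ∎

We make the following assumption throughout.

**Assumption (A):** *$Q$ is a fixed rational polytope of dimension $d\geq1$ whose coordinates are grouped into $k\ge3$ indices. The integer $n\ge2$ is such that $nQ$ has integer vertices, and $S_n$ is the set of integer points of $nQ$.*

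One can think of $Q$ as the rules written in hours and of $n$ as the number of periods per hour. The case $k=2$ is included by adding a constant index. Implied constants may depend on $Q$ but not on $n$.

### 1.2 The Width of a Polytope

Let $E=\{1,\dots,k\}$. For a vector $t$ and a set $X\subseteq E$, let $t^X$ be $t$ with the indices outside $X$ set to zero. For a linear space $L$, let $L_X=\{t\in L:t=t^X\}$. For a partition $\mathcal X$ of $E$, define

$$\psi_L(\mathcal X)=\dim L-\sum_{X\in\mathcal X}\dim L_X .$$

A *tree* will mean a tree with leaf set $E$ whose internal nodes have degree at least three. Deleting an internal node $v$ divides the leaves into a partition $\mathcal X_v$.

A *flag* of $Q$ is a chain of faces $F_0\subset F_1\subset\dots\subset F_d=Q$ with $\dim F_\ell=\ell$. Let $L_\ell$ be the linear space parallel to $F_\ell$. For weights $\alpha_1,\dots,\alpha_d\ge0$ with sum 1, the *width* of the weighted flag is

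$$\min_{\text{trees}}\ \max_{v\text{ internal}}\ \sum_{\ell=1}^d\alpha_\ell\,\psi_{L_\ell}(\mathcal X_v). \tag{4}$$

Let $Q_i$ be the projection of $Q$ onto index $i$. We define $w(Q)$ as the largest of the numbers $\dim Q_i$ and the widths of all weighted flags.

Expression (4) is continuous in $\alpha$ and linear on each cell of a rational subdivision of the simplex. Its maximum is therefore attained at rational weights, so $w(Q)$ is rational and computable.

**Theorem 2** *Under Assumption A, let $w=w(Q)$.*

*(i) $H(S_n)$ has a formulation with $O(n^w\log^d n)$ variables, constraints and non-zero coefficients.*

*(ii) Every formulation of $H(S_n)$ has $\Omega(n^w)$ inequalities.*

*(iii) For each integer $\mu\ge1$ there is $c_\mu>0$, depending only on $Q$ and $\mu$, such that every formulation with $r$ inequalities has at least $c_\mu n^w r^{-1/\mu}$ variables.*

By (iii), allowing polynomially many inequalities does not lower the exponent of the number of variables.

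### 1.3 Relationship to Earlier Work

Work on implicit scheduling has concentrated on constructing formulations [4, 5, 18]. Addou and Soumis [2] identify a minimal set of additional constraints for nested break windows. We know of no published superlinear lower bound for these shift models that allows arbitrary auxiliary variables.

For a single space and scalar indices, $\psi_L$ is Forney's local constraint dimension [9]. Expression (4) is then essentially the matroid tree-width of Hliněný and Whittle [11]; see also Kashyap [13]. Cunningham and Geelen [6] solve integer programs by dynamic programming over such trees, and dynamic programs yield linear formulations [14, 17]. Section 2 combines these ideas with the rounding used in knapsack approximation [12].

Lower bounds on formulations in terms of treewidth are given by Faenza, Muñoz and Pokutta [8], who show that hard instances exist, and by Aboulker et al. [1] for correlation polytopes. Exact treewidth exponents are known for monotone arithmetic circuits [15]. Inequality rules behave differently, because one tree must serve several faces at different numerical scales. Section 4.3 shows that the largest tree-width of a single face can give the wrong exponent.

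Our lower bound uses the duality theorem of Amini, Mazoit, Nisse and Thomassé [3]. Random dilations go back to Erdős's argument for sum-free sets [7]. Splitting a set into well-spread pieces is a device from lifting theorems such as [10].

## 2 A Reformulation

In this section we prove Theorem 2(i). We group the schedules by their distances to the faces of a flag. Within a group, each rule is checked only as precisely as its slack requires.

Write $Q=\{t:a\cdot t\le b_a \text{ for } a\in\mathcal A\}$ with integer vectors $a$. Fix a point $c_F$ in the relative interior of each nonempty face $F$. Let $\epsilon\in(0,1]$ be a lower bound on all positive slacks of these points.

By barycentric subdivision, each $t\in S_n$ can be written as

$$t=\sum_{\ell=0}^d\beta_\ell\, c_{F_\ell},\qquad \beta\ge0,\qquad \sum_\ell\beta_\ell=n,$$

for some flag. Fix one such representation for each $t$. Let $s_\ell$ be the smallest power of two that is at least $\max\{1,\beta_\ell+\dots+\beta_d\}$, and put $s_{d+1}=1$. The flag and the numbers $s_\ell$ define the *class* of $t$. There are $O(\log^d n)$ classes.

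Fix a class. Let $\ell(a)$ be the first $\ell$ for which rule $a$ is not tight on $F_\ell$, or $d+1$ if there is none. The precision for this rule is

$$\delta_a=\epsilon\, s_{\ell(a)}/(4k).$$

Choose a tree and root it at an internal node. For an edge $e$, let $X_e$ be the set of leaves below it. The *state* of $t$ on $e$ is the list of numbers $\lfloor a\cdot t^{X_e}/\delta_a\rfloor$, $a\in\mathcal A$. The *configuration* of $t$ at an internal node is the list of its states on the incident edges. Its configuration at leaf $i$ is $t_i$.

For each node, introduce a nonnegative variable for every configuration realized by a member of the class. For each edge and each state, require that the variables with this state have the same total at both ends of the edge. Finally, let $x_{i,p}$ be the sum, over all classes, of the variables for configuration $p$ at leaf $i$.

**Lemma 3** *For any choice of trees, this system is a formulation of $H(S_n)$.*

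**Proof.** Each $t\in S_n$ gives a solution, so the projection contains $H(S_n)$.

Conversely, take a solution and a positive configuration variable in it. Moving outward along the tree of its class, we can choose a positive variable at every node so that the states agree on every edge. Subtracting the smallest chosen value from all of them and repeating decomposes the solution into such choices. It suffices to show that the vector $t$ read from the leaves of a choice lies in $nQ$.

Let $t(v)$ be a member of the class that realizes the configuration at $v$, and let $t^*$ be the one at the root. Telescoping gives

$$a\cdot t^*-a\cdot t=\sum_{e=(v,v')}a\cdot\big(t(v)-t(v')\big)^{X_e},$$

where $v'$ is the lower end of $e$. There are fewer than $2k$ edges, and each term has absolute value below $\delta_a$. Hence $|a\cdot t^*-a\cdot t|<\epsilon s_{\ell(a)}/2$.

If $s_{\ell(a)}=1$, the two integers $a\cdot t^*$ and $a\cdot t$ are equal. Otherwise the slack of $t^*$ in rule $a$ is at least $\epsilon(\beta_{\ell(a)}+\dots+\beta_d)>\epsilon s_{\ell(a)}/2$. In both cases $t$ satisfies the rule. ∎

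**Lemma 4** *The number of configurations of a class at an internal node $v$ is*

$$O\Big(\prod_{\ell=1}^d (s_\ell/s_{\ell+1})^{\psi_{L_\ell}(\mathcal X_v)}\Big).$$

**Proof.** Let $\Lambda_\ell$ be the lattice of integer points of $L_\ell$. For $t$ in the class, the vector $z=t-nc_{F_0}$ lies within $O(s_{\ell+1})$ of $L_\ell$. Choose $y_\ell\in s_{\ell+1}\Lambda_\ell$ within $O(s_{\ell+1})$ of $z$, with $y_0=0$. The *digit* $z_\ell=y_\ell-y_{\ell-1}$ belongs to $s_{\ell+1}\Lambda_\ell$ and has norm $O(s_\ell)$.

Consider $z_\ell$ modulo the rational subspace $\bigoplus_{X\in\mathcal X_v}(L_\ell)_X$. The image of $\Lambda_\ell$ in the quotient is a lattice of rank $\psi_{L_\ell}(\mathcal X_v)$. The number of possible lists of residues of $z_1,\dots,z_d$ therefore satisfies the stated bound.

It remains to show that the residues determine the configuration up to $O(1)$ choices. Let $e$ be incident with $v$, so that $X_e$ is a union of parts of $\mathcal X_v$. Then

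$$a\cdot z^{X_e}=\sum_{1\le\ell<\ell(a)}a\cdot z_\ell^{X_e}+O(s_{\ell(a)}).$$

For $\ell<\ell(a)$ the form $a$ vanishes on $L_\ell$, so $a\cdot z_\ell^{X_e}$ depends only on the residue of $z_\ell$. The error term is $O(\delta_a)$. ∎

For a class with $s_1>1$, choose a tree that attains (4) for the weights $\alpha_\ell=\log(s_\ell/s_{\ell+1})/\log s_1$. If $s_1=1$, choose any tree. By Lemma 4, each internal node has $O(s_1^w)=O(n^w)$ configurations. Leaf $i$ has $O(n^{\dim Q_i})$. Each configuration variable appears in $O(1)$ constraints, and Theorem 2(i) follows.

## 3 The Lower Bound

We first pass to a face of $H(S_n)$ described by equations. We then construct random valid inequalities whose tight points meet every large set of schedules.

### 3.1 Reduction to Equations

Let $F_1\subseteq\dots\subseteq F_m$ be nonempty faces of $Q$, with repetitions allowed, and let $L_1,\dots,L_m$ be their parallel spaces. Put

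$$\mathcal L=L_1\times\dots\times L_m .$$

The $i$th index of a point $(z_1,\dots,z_m)$ of $\mathcal L$ consists of the $i$th indices of all the $z_\ell$. Thus $\psi_{\mathcal L}=\sum_\ell\psi_{L_\ell}$. Let $B_N$ be the set of integer points of $\mathcal L$ with all entries in $[-N,N]$.

**Lemma 5** *For large $n$ there is $N=\Omega(n^{1/m})$ such that any formulation of $H(S_n)$ becomes a formulation of $H(B_N)$ after adding equations and renaming variables.*

**Proof.** Let $o$ be a vertex of $F_1$. The cone generated by $F_\ell-o$ is full-dimensional in $L_\ell$. Choose an integer vector $g_\ell$ such that $g_\ell+z$ lies in this cone for all $z\in L_\ell$ with $\|z\|_\infty\le1$. With a large integer constant $C$, consider the vectors

$$t=no+\sum_{\ell=1}^m (CN)^{m-\ell}(Ng_\ell+z_\ell), \tag{5}$$

where the $z_\ell$ are integer vectors with entries in $[-N,N]$.

Each coordinate of $t$ determines the corresponding coordinates of all the $z_\ell$. Let $S^0$ be the set of schedules of the form (5). It is the zero set of the valid additive function that counts the coordinates not of this form. Let $S^\ell$ be the set of schedules in $S^{\ell-1}$ with $z_\ell\in L_\ell$.

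Take $t\in S^{\ell-1}$ and a rule $a$ that is tight on $F_\ell$. Then $a\cdot(t-no)\le0$. The first $\ell-1$ terms of the sum in (5) contribute zero to this product, and term $\ell$ contributes $(CN)^{m-\ell}\,a\cdot z_\ell$. For large $C$, the later terms together have absolute value less than $(CN)^{m-\ell}$. Since $a\cdot z_\ell$ is an integer, we get $a\cdot z_\ell\le0$.

The sum of $-a\cdot z_\ell$ over these rules is therefore an additive function valid for $S^{\ell-1}$, and its zero set is $S^\ell$. So we reach $H(S^m)$ by adding equations.

Finally, if $z_\ell\in L_\ell$ for every $\ell$, then $t-no$ lies in the cone generated by $Q-o$ and has norm $O(N^m)$. For $N=\lfloor cn^{1/m}\rfloor$ with $c$ small, this implies $t\in nQ$. Hence (5) identifies $B_N$ with $S^m$, index by index. ∎

For the rest of the section, $\mathcal L\subseteq\mathbb R^h$ has dimension $D$, and

$$W=\min_{\text{trees}}\ \max_{v\text{ internal}}\psi_{\mathcal L}(\mathcal X_v)$$

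is assumed to be at least 1.

### 3.2 Large Sets of Indices

We use the following duality theorem. Empty parts of a partition are ignored, and a bar denotes the complement in $E$.

**Lemma 6** (Amini et al. [3]; see also [16, Theorems 3 and 5, Section 5]) *Let $\Psi$ be a function on the partitions of $E$ such that any two partitions $(A,X_1,\dots,X_s)$ and $(B,Y_1,\dots,Y_{s'})$ satisfy*

$$\Psi(A,X_1,\dots)+\Psi(B,Y_1,\dots)\ \ge\ \Psi(A\cup\bar B,X_1\cap B,\dots)+\Psi(B\cup\bar A,Y_1\cap A,\dots).$$

*If every tree has an internal node with $\Psi\ge W$, then there is a family of pairwise intersecting sets, each with at least two elements, that contains a part of every partition with $\Psi<W$.*

The lemma applies to $\psi_{\mathcal L}$. Indeed, $X\mapsto\dim\mathcal L_X$ is supermodular, and adding the sets $X_i$ to $B$ one at a time gives

$$\dim\mathcal L_B+\sum_i\dim\mathcal L_{X_i}\le\dim\mathcal L_{B\cup\bar A}+\sum_i\dim\mathcal L_{X_i\cap B}.$$

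This inequality and its symmetric counterpart sum to the hypothesis. We call a set *large* if it is $E$ or contains a member of the resulting family. Any two large sets intersect, and no singleton is large.

Let $A$ now be a non-zero integer matrix with kernel $\mathcal L$. Such a matrix exists because $W\ge1$ rules out $\mathcal L=\mathbb R^h$. Fix a prime $q>2^k$ modulo which all submatrices of $A$ keep their rank. Let $\mathcal K\subseteq\mathbb F_q^h$ be the kernel of $A$ modulo $q$. Then $\dim\mathcal K_X=\dim\mathcal L_X$ for all $X$.

Let $\mathcal V$ be the finite collection of subspaces of $\mathcal K$ of dimension greater than $D-W$.

**Lemma 7** *For every $V\in\mathcal V$ there are a vector $v=v(V)\in V$ and an index $i=i(V)$ such that $v_i\ne0$, and every set $X\ni i$ with $v^X\in\mathcal K$ is large.*

**Proof.** Let $\mathcal F$ consist of the sets $X$ with $u^X\in\mathcal K$ for all $u\in V$. This family is closed under complements. List its large members as $X_1,\dots,X_s$. Put $I_0=E$, $I_p=X_1\cap\dots\cap X_p$ and $Y_p=I_{p-1}\setminus X_p$.

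The map $u\mapsto u^{E\setminus X_p}$ sends $V_{I_{p-1}}$ into $\mathcal K_{Y_p}$, with kernel $V_{I_p}$. Consequently

$$\dim V\le\dim V_{I_s}+\sum_{p=1}^s\dim\mathcal K_{Y_p}.$$

Suppose that $V_{I_s}=\{0\}$. Then the sets $Y_p$ and the singletons of $I_s$ form a partition with $\psi_{\mathcal L}<W$, which must have a large part. This is impossible, because each $Y_p$ misses the large set $X_p$. Hence some vector of $V$ is non-zero at an index $i\in I_s$.

Now let $X\in\mathcal F$ contain $i$. Since $V\subseteq\mathcal K_X\oplus\mathcal K_{\bar X}$, the partition $(X,\bar X)$ has $\psi_{\mathcal L}<W$, so one of its parts is large. The set $\bar X$ is in $\mathcal F$ and misses $i$, so it is not large. Thus $X$ is large.

Finally choose $v$ outside the proper subspaces $\{u\in V:u_i=0\}$ and $\{u\in V:u^X\in\mathcal K\}$ for $X\notin\mathcal F$. There are fewer than $q$ of them, so they do not cover $V$. ∎

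### 3.3 Random Dilations

Let $\mathbb T=\mathbb R/\mathbb Z$. For an array over $\mathbb T$, let $\|\cdot\|$ be the largest distance of an entry from 0. Let $\theta$ be uniform in $\mathbb T^K$. It maps an integer point $z$ to the $h\times K$ array $z\theta^{\mathsf T}$.

Let $Z$ be a finite set of integer points of $\mathcal L$. We call $e\in Z$ *$(R,\varepsilon)$-mobile in $Z$* if there are

- a rational subspace $V\subseteq\mathcal L$ with $\dim V>D-W$, and
- a subspace $U\subseteq\mathbb F_q^K$ of codimension at most $R$,

such that for every integer vector $v\in V$ and every $y\in U$, some $z\in Z$ satisfies

$$\big\|(z-e)\theta^{\mathsf T}-vy^{\mathsf T}/q\big\|<\varepsilon. \tag{6}$$

A point that is mobile in a subset of $Z$ is also mobile in $Z$. The next lemma bounds the number of other points independently of $|Z|$.

**Lemma 8** *For each integer $\mu\ge1$ there is an integer $R$ such that, for all $K\ge0$ and $\varepsilon>0$, the following holds with a constant $C$ independent of $Z$ and $M$. If every affine subspace of dimension $D-W$ contains at most $M$ points of $Z$, then the number $Y$ of points of $Z$ that are not $(R,\varepsilon)$-mobile satisfies $(\mathbf E\,Y^\mu)^{1/\mu}\le CM$.*

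**Proof.** Put $a_i=(\mu+2)^{-i-1}$, $\eta=a_h/(2\mu)$ and $\gamma_\rho=\max\{0,1-\rho\eta\}$. Let $Y_\rho(Z)$ count the points that are not $(\rho h,\varepsilon)$-mobile, and write $|Y|_\mu=(\mathbf E\,Y^\mu)^{1/\mu}$. We prove by induction on $\rho$, for all $K$ and $\varepsilon$ at once, that

$$|Y_\rho(Z)|_\mu\le CM\max\{1,|Z|/M\}^{\gamma_\rho}. \tag{7}$$

Here $C$ may depend on $\rho$, $K$ and $\varepsilon$. The case $\rho=0$ is trivial, and $\rho=\lceil1/\eta\rceil$ gives the lemma. The induction step has two parts.

*Step 1: well-spread sets.* Suppose that the affine hull of $Z$ is parallel to a space $V$ with $\dim V>D-W$. Suppose also that each proper affine subspace of the hull contains at most $\tau|Z|$ points. We claim that

$$|Y_{\rho+1}(Z)|_\mu\le C\tau^{1/\mu}M\max\{1,|Z|/M\}^{\gamma_\rho}. \tag{8}$$

Take a trigonometric polynomial $\Phi$ on $\mathbb T^{h\times K}$ with nonnegative coefficients and constant term 1, such that $\Phi(x)\le1/2$ whenever $\|x\|\ge\varepsilon$. A normalized high power of $\prod_{p,\kappa}(1+\cos2\pi x_{p\kappa})$ has these properties. Call a frequency $\xi\in\mathbb Z^{h\times K}$ of $\Phi$ *trivial* if $v^{\mathsf T}\xi=0$ for all $v\in V$. For a non-trivial $\xi$, put

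$$\widehat Z(\xi)=\frac1{|Z|}\sum_{z\in Z}\exp(2\pi \mathrm i\,z^{\mathsf T}\xi\theta).$$

The expectation of $|\widehat Z(\xi)|^2$ is the fraction of pairs $z,z'\in Z$ with $(z-z')^{\mathsf T}\xi=0$, which is at most $\tau$. So the event $\mathcal E_\xi$ that $|\widehat Z(\xi)|\ge1/(2\Phi(0))$ has probability at most $C\tau$.

Suppose that none of these events occurs. Fix $e\in Z$, an integer vector $v\in V$ and $y\in\mathbb F_q^K$, and average $\Phi((z-e)\theta^{\mathsf T}-vy^{\mathsf T}/q)$ over $z\in Z$. The trivial frequencies contribute at least 1. The others contribute less than $1/2$ in absolute value. Hence some $z$ satisfies (6), and every point is mobile.

Now consider one event $\mathcal E_\xi$. Choose a unimodular matrix $G$ such that $\xi G$ vanishes outside its last $\min\{h,K\}$ columns. Write $\theta=G(\theta^1,\theta^2)$, where $\theta^2$ corresponds to those columns. Then $\theta^1$ and $\theta^2$ are independent and uniform, and $\mathcal E_\xi$ depends only on $\theta^2$. Let $\varepsilon'$ be $\varepsilon$ divided by the largest absolute row sum of $G$.

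Given $\theta^2$, split $Z$ into boundedly many cells, on each of which $z(\theta^2)^{\mathsf T}$ varies by less than $\varepsilon'$. Suppose that $e$ is $(\rho h,\varepsilon')$-mobile in its cell with respect to $\theta^1$, with subspaces $V'$ and $U'$. Then it is $((\rho+1)h,\varepsilon)$-mobile in $Z$ with respect to $\theta$, with subspaces $V'$ and $G(U'\times\{0\})$.

Apply (7) to each cell, conditionally on $\theta^2$. The contribution of $\mathcal E_\xi$ to $|Y_{\rho+1}(Z)|_\mu$ is at most $C\Pr(\mathcal E_\xi)^{1/\mu}M\max\{1,|Z|/M\}^{\gamma_\rho}$. Summing over the boundedly many $\xi$ proves (8).

*Step 2: arbitrary sets.* Suppose that $\sigma=|Z|/M>1$. Choose an affine subspace of smallest dimension $i$ that contains at least $\sigma^{-a_i}|Z|$ points of $Z$. Let $Z'$ be the set of these points, and put $\beta=|Z'|/|Z|\ge\sigma^{-a_i}$.

Since $|Z'|>M$, we have $i>D-W$. By minimality the subspace is the affine hull of $Z'$, and Step 1 applies to $Z'$ with $\tau=\sigma^{-a_{i-1}}/\beta$. Moreover,

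$$\tau^{1/\mu}\le\beta\,\sigma^{((\mu+1)a_i-a_{i-1})/\mu}=\beta\,\sigma^{-a_i/\mu}\le\beta\,\sigma^{-2\eta}.$$

Using $\gamma_\rho\le\gamma_{\rho+1}+\eta$ in (8), we obtain

$$|Y_{\rho+1}(Z')|_\mu\le C\,|Z'|\,\sigma^{\gamma_{\rho+1}}\sigma^{-1-\eta}.$$

Remove $Z'$ and repeat, updating $\sigma$, until at most $M$ points remain. The factor $\sigma^{\gamma_{\rho+1}}$ never exceeds its initial value. Each removal lowers $\sigma$ by $|Z'|/M$, so

$$\sum|Z'|\,\sigma^{-1-\eta}\le M\int_0^\infty\max\{1,s\}^{-1-\eta}\,ds=M(1+1/\eta).$$

The triangle inequality for $|\cdot|_\mu$ now gives (7) for $\rho+1$. ∎

### 3.4 Valid Inequalities

Fix $\mu$, and take $R$ from Lemma 8. Let $K=q^R|\mathcal V|$, and divide the $K$ coordinates of $\theta$ into *blocks* of size $q^R$, one for each $V\in\mathcal V$. Put $\varepsilon=1/(4q\|A\|_\infty)$, where $\|A\|_\infty$ is the largest absolute row sum of $A$.

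**Lemma 9** *For every $\theta$ and every $e\in B_N$ there is an additive function $g_e$, valid for $B_N$, with $g_e(e)=1$ and the following property. If a set $Z\subseteq B_N$ contains an $(R,\varepsilon)$-mobile point $e'$ with $\|(e'-e)\theta^{\mathsf T}\|<\varepsilon$, then $g_e$ vanishes at some point of $Z$.*

**Proof.** Let $z\in B_N$, let $\kappa$ be a coordinate in the block of $V$, and write $v=v(V)$. We say that index $i$ is

- *quiet* at $\kappa$ if $\|(z_i-e_i)\theta_\kappa\|<2\varepsilon$;
- *active* at $\kappa$ if $v_i\neq0$ and $\|(z_i-e_i)\theta_\kappa-v_i/q\|<2\varepsilon$.

These conditions exclude each other and depend only on $z_i$. Call $i$ *regular* if it is quiet or active at every $\kappa$, and active in at most one block. Define

$$f_i(z_i)=\begin{cases}k&\text{if $i$ is not regular,}\\ -1&\text{if $i$ is regular and active in the block of some $V$ with } i(V)=i,\\ 0&\text{otherwise,}\end{cases}$$

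and put $g_e(z)=1+\sum_i f_i(z_i)$. At $z=e$ every index is quiet everywhere, so $g_e(e)=1$.

We check validity. If some index is not regular, then $g_e(z)>0$. Otherwise, let $X_\kappa$ be the set of indices active at $\kappa$. The vector $(z-e)\theta_\kappa$ is within $2\varepsilon$ of $v^{X_\kappa}/q$, and $A(z-e)=0$. Hence $\|Av^{X_\kappa}/q\|<1/q$, which means that $v^{X_\kappa}\in\mathcal K$. By Lemma 7, $X_\kappa$ is large whenever it contains $i(V)$.

If two indices had $f_i=-1$, there would be large sets $X_\kappa$ and $X_{\kappa'}$ in two different blocks. These sets intersect, and a common index would not be regular. So at most one term equals $-1$, and $g_e(z)\ge0$.

Now let $e'$ be mobile in $Z$, with subspaces $V'$ and $U$. The integer points of $V'$ form a primitive lattice. Their reductions modulo $q$ therefore form a subspace $V\subseteq\mathcal K$ of the same dimension, and $V\in\mathcal V$.

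The block of $V$ has $q^R+1$ initial segments, including the empty one. Two of their indicator vectors agree modulo $U$. Their difference is a non-zero 0/1 vector $y\in U$ supported in this block. Apply (6) to $e'$, to $y$ and to an integer lift of $v(V)$ in $V'$. We obtain $z\in Z$ with

$$\big\|(z-e)\theta^{\mathsf T}-v(V)\,y^{\mathsf T}/q\big\|<2\varepsilon.$$

For this $z$ all indices are regular, all activity lies in the block of $V$, and $i(V)$ is active. Thus $g_e(z)=0$. ∎

**Proposition 10** *A formulation of $H(B_N)$ with $r$ inequalities and $\nu$ variables has $r=\Omega(N^W)$ and, for each fixed $\mu$, $\nu=\Omega(N^Wr^{-1/\mu})$.*

**Proof.** Let $Z_1,\dots,Z_r$ be the supports of the functions in Lemma 1. Let $Y_p$ count the points of $Z_p$ that are not $(R,\varepsilon)$-mobile in $Z_p$. Lemma 8 applies with $M=(2N+1)^{D-W}$.

Fix $\theta$. Since $|B_N|=\Omega(N^D)$, there is a set $\Gamma\subseteq B_N$ of size at least $cN^D$ on which $z\theta^{\mathsf T}$ varies by less than $\varepsilon$. The constant $c>0$ does not depend on $\theta$.

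Take $e\in\Gamma$. By Lemma 1, some $Z_p$ contains $e$ and contains no zero of $g_e$. By Lemma 9, no point of $Z_p\cap\Gamma$ is mobile in $Z_p$. So $\Gamma$ is covered by sets $Z_p\cap\Gamma$ of size at most $Y_p$.

In a minimal subcover every set has a private point. The corresponding functions are therefore linearly independent, and there are at most $\nu+1$ of them. For every $\theta$ we conclude that

$$cN^D\le\sum_pY_p\qquad\text{and}\qquad cN^D\le(\nu+1)\max_pY_p .$$

Now take expectations. Lemma 8 gives $\mathbf E\sum_pY_p\le CrM$ and

$$\mathbf E\max_pY_p\le\Big(\sum_p\mathbf E\,Y_p^\mu\Big)^{1/\mu}\le Cr^{1/\mu}M.$$

Both claims follow. ∎

**Proof of Theorem 2(ii) and (iii).** Suppose first that $w$ is the width of a weighted flag. Choose rational optimal weights $\alpha_\ell=m_\ell/m$, and repeat face $F_\ell$ of the flag $m_\ell$ times. The resulting space $\mathcal L$ has $W=mw$. Lemma 5 and Proposition 10 give both bounds, since $N^W=\Omega(n^w)$.

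Suppose instead that $w=\dim Q_i$. Lemma 5, with $m=1$ and $F_1=Q$, shows that index $i$ takes $\Omega(n^w)$ values on $S_n$. The indicator functions of these values are valid, additive and linearly independent. By Lemma 1, both $r$ and $\nu$ are $\Omega(n^w)$. ∎

## 4 Workforce Scheduling Applications

### 4.1 Transportation constraints

Suppose there are two indices, a supply type and a demand type, and add a constant third index. The only tree is a star. For the space $L$ parallel to any face, its partition has

$$\psi_L\le\dim L-\dim L_{\{2\}}\le\dim Q_1.$$

Hence $w(Q)=\max\{\dim Q_1,\dim Q_2\}$. When the permitted assignments are given by a fixed linear system, there is a formulation whose size is linear in the number of supply and demand types, up to logarithmic factors. The situation changes when a rule links three indices.

### 4.2 Daily shift scheduling

In this subsection every index is a single time.

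**Corollary 11** *Let $Q\subset\mathbb R^k$ be full-dimensional. If every facet inequality involves at most two times, then $w(Q)=1$. Otherwise $w(Q)\ge2$, with equality if $k=3$.*

**Proof.** In the first case, the space parallel to each face is defined by equations in at most two variables. It therefore has a basis with disjoint supports, and $\psi_L(\mathcal X)$ counts the supports that $\mathcal X$ splits.

Along a flag these supports form a laminar family, because each support of a smaller space is a union of supports of a larger one. Choose a rooted tree in which every support is the leaf set of a subtree, and suppress nodes of degree two. A support is split only at nodes of its own subtree. Disjoint supports have disjoint subtrees, so $\psi_{L_\ell}\le1$ at every node and for every $\ell$.

In the second case, let $L$ be parallel to a facet that involves at least three times. Then $\psi_L(\mathcal X)$ is one less than the number of parts that contain such a time. Every tree has a node that separates three given leaves, so $w(Q)\ge2$. If $k=3$, then $\psi_L\le2$ for proper faces and $\psi_L=0$ for $Q$ itself. ∎

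Consider shifts with start $s$, break $b$ and finish $f$. Suppose that a contract adds, to the usual windows, the rule that the break begins in the first half of the shift:

$$b-s\le f-b. \tag{9}$$

If $Q$ is full-dimensional and (9) is not redundant, every exact formulation needs $\Omega(n^2)$ inequalities. This is the order of the number of pairs of start and finish times. The linear-size formulations of [5, 18] therefore cannot be extended to this rule, even with auxiliary variables.

### 4.3 Tour scheduling

Consider a tour of two days, with times $(s,b,f)$ and $(s',b',f')$, each counted separately. The second shift must repeat the first, apart from a change of starting time. Let $Q$ be defined by (9) and

$$s'-s=b'-b=f'-f, \tag{10}$$

$$s,s'\in[6,10],\qquad b,b'\in[10,14],\qquad f,f'\in[14,18].$$

**Corollary 12** *This polytope has $w(Q)=7/3$, although (4) is at most 2 whenever all the weight is on one face.*

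**Proof.** Let $L$ be the four-dimensional space defined by (10). Let $L'\subset L$ be the three-dimensional space on which $2b=s+f$. These spaces are parallel to $Q$ and to one of its facets.

Every face is parallel to $L_Y$ or $L'_Y$ for some $Y\subseteq E$. Passing from a space $J$ to $J_Y$ cannot increase $\psi$, because $J_Y/\bigoplus_X J_{X\cap Y}$ embeds in $J/\bigoplus_X J_X$. So it suffices to put a weight $\alpha$ on $L'$ and a weight $1-\alpha$ on $L$.

We use two trees. In the first, a central node is joined to three nodes, which carry the pairs $\{s,s'\}$, $\{b,b'\}$ and $\{f,f'\}$. In the second, two adjacent nodes each carry the three times of one day.

| Node | $\psi_{L'}$ | $\psi_L$ | Weighted value |
|---|---|---|---|
| First tree, centre | 3 | 1 | $1+2\alpha$ |
| First tree, a pair | 2 | 2 | $2$ |
| Second tree, a day | 2 | 3 | $3-\alpha$ |

The width is thus at most $\min\{\max\{2,1+2\alpha\},\,3-\alpha\}$. This equals 2 for $\alpha\in\{0,1\}$ and never exceeds $7/3$.

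For the lower bound take $\alpha=2/3$. Every tree has an internal node whose parts all have at most three elements. There are two cases.

Suppose that one part is a whole day. It supports a one-dimensional subspace of both $L$ and $L'$. The other parts are proper subsets of the other day and support no non-zero vector. So $\psi_{L'}=2$ and $\psi_L=3$, and the weighted value is $7/3$.

Suppose that no part is a whole day. A vector of $L'$ with three zeros has two of them on the same day. It then vanishes on that day and is constant on the other. Hence no part supports a non-zero vector of $L'$, and $\psi_{L'}=3$. Any three coordinates are linearly independent on $L$, so each part supports at most one dimension of $L$, and singletons support none. At most three parts are not singletons, so $\psi_L\ge1$. The weighted value is again at least $7/3$. ∎

The two trees explain the exponent. Consider the tours whose break precedes the midpoint by about $\Delta=n^{1-\alpha}$ periods. The first tree fixes the change of starting time and checks (9) on a grid of width about $\Delta$, at a cost of order $n^2+n(n/\Delta)^2$. The second fixes the shape of the shift and lists its starting times, at a cost of order $n^2\Delta$. Both costs are of order $n^{7/3}$ when $\Delta=n^{1/3}$. By Theorem 2, no linear formulation does better.

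## 5 Conclusion

For every fixed system of linear rules, we have determined the size of the best exact implicit formulation up to a power of $\log n$. Rules on pairs of times keep the size nearly linear. In a full-dimensional model with scalar indices, one irredundant rule on three times makes it at least quadratic. In general the exponent is a weighted tree-width of a chain of faces, and it can be fractional.

The lower bounds concern formulations whose projection is exactly the cone of feasible counts. They do not apply to integer programs with weaker relaxations. We have not determined when the logarithmic factors in Theorem 2(i) are necessary, or which rational numbers occur as exponents.
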